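\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle #2|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\syn}{\operatorname{syn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\ft}{\mathfrak{t}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
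\newtheorem*{theorem*}{Theorem}

\title{Unitarity estimation for local quantum noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimating the unitarity of an arbitrary $n$-qubit channel with incoherent access takes $\Omega(2^{n/2})$ calls, but the instance behind this bound destroys every qubit. We study noise that corrupts few qubits at a time. Suppose that Pauli errors of weight above $w$ have total probability at most $\epsilon/10$. We show that $O(5.83^w\epsilon^{-2})$ incoherent calls then give the unitarity to precision $\epsilon$, for every $n$. Exponential dependence on $w$ is necessary. If also $w\le 0.07n$ and $\epsilon\ge 20\cdot 2^{-n/50}$, then $O(\epsilon^{-2})$ coherent calls suffice without any ancilla qubit.

We further show that the barrier for incoherent access is present for the most common noise model. For every $1/n\le p\le 3/4$, we construct a random $n$-qubit unitary that cannot be told from independent single-qubit depolarizing noise of rate $p$ with fewer than $\exp(\Omega((pn)^{1/3}))$ incoherent calls, even adaptively and with unlimited ancillas. In the other direction, $\exp(O(pn))$ such calls tell this noise from every unitary.
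\end{abstract}

\section{Introduction}
An error in a quantum gate may be coherent, like a miscalibrated rotation, or incoherent, like a random bit flip. The two kinds accumulate differently and call for different remedies, and the gate fidelity does not separate them. Wallman, Granade, Harper and Flammia~\cite{WGHF} introduced the unitarity for this purpose. Benchmarking protocols for it have been developed for few-qubit~\cite{DHW} and mid-scale~\cite{FPAV} systems. Here we ask what it costs on a large device.

\medskip
\textbf{Problem statement}. Following Chen, Wang, Long and Ying~\cite{CWLY}, the unitarity $\fu(\cE)$ of an $n$-qubit channel $\cE$ is the purity of its Jamio{\l}kowski state. It equals $1$ exactly when $\cE$ is unitary. The task is to estimate it to additive precision $\epsilon$, with success probability $2/3$, from few calls to $\cE$. All our channels preserve the trace. All operations other than $\cE$ are ideal, and classical memory is free.

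\medskip
\textbf{Coherent/incoherent access}. An algorithm has \emph{incoherent access} if it measures all its qubits after every call. It may use ancillas within a call and choose its experiments adaptively. With \emph{coherent access} it may also carry quantum states from one call to the next.

The SWAP test solves the task with $O(\epsilon^{-2})$ coherent calls~\cite{MdW}, and \cite{CWLY} reduced the ancilla to $n+O(1)$ qubits. For incoherent access, \cite{CWLY} proved the bounds $O(2^{n/2}\epsilon^{-2})$ and $\Omega(2^{n/2}+\epsilon^{-2})$, improving on~\cite{ACQ,CCHL}. The recent optimal bounds for the purity of a state~\cite{LW,LLTQL} also grow as the square root of the dimension when there is no quantum memory.

The exponential lower bound compares a Haar-random unitary with the completely depolarizing channel. Neither resembles the noise of a working device, which hits each qubit with a small probability. Two questions therefore remain. Can the unitarity of such noise be estimated at a cost that does not grow with the device? And is ordinary stochastic noise itself hard to tell from a coherent error?

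\subsection{Our results}
The Pauli error rates of a channel form a probability distribution on Pauli strings. Let $\tail_w(\cE)$ be the probability that the error acts on more than $w$ qubits. It is defined for every channel, and it puts no restriction on coherences between errors or on the geometry of the device.

\begin{theorem*}[Upper bounds, see Section~\ref{sec:upper}]
Let $\cE$ be an $n$-qubit channel with $\tail_w(\cE)\le\epsilon/10$, and let $\zeta=3+2\sqrt2<5.83$. Its unitarity can be estimated to precision $\epsilon$ as follows.
\begin{itemize}
\item \textbf{Coherent access}. If $w\le0.07n$ and $\epsilon\ge20\cdot2^{-n/50}$, then $O(\epsilon^{-2})$ calls and no ancilla suffice.
\item \textbf{Incoherent access}. For all $n$ and $w$, $O(\zeta^w\epsilon^{-2})$ calls and an ancilla of dimension $4w+2$ suffice.
\end{itemize}
\end{theorem*}

The incoherent algorithm need not trust the promise. On any channel it returns a confidence interval for $\fu(\cE)$, of length at most $\epsilon+2\tail_w(\cE)$.

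The closest earlier upper bound comes from Arunachalam, Dutt, Escudero Guti\'errez and Palazuelos~\cite{ADEP}. When $\tail_w(\cE)$ is exactly zero, they learn $\cE$, and hence $\fu(\cE)$, from $\exp(\widetilde O(w^2+w\log(1/\epsilon)))$ calls. They use the fact that such a channel has few significant Pauli coefficients. This fails for an error as simple as an overrotation of every qubit by $n^{-1/2}$, which our theorem covers with $w$ depending only on $\epsilon$.

Let $\cD_p$ be the qubit channel that applies each of $X,Y,Z$ with probability $p/3$.

\begin{theorem*}[Lower bounds, see Section~\ref{sec:lower}]
The following hold for incoherent access, with adaptivity and arbitrary ancillas allowed.
\begin{itemize}
\item \textbf{Local depolarizing vs unitary channel}. For $1/n\le p\le3/4$, distinguishing $\cD_p^{\otimes n}$ from an unknown unitary channel takes $\exp(\Omega((pn)^{1/3}))$ calls.
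\item \textbf{Unitarity estimation}. For $1\le w\le n$ and $\epsilon$ below an absolute constant, estimation takes $\Omega(2^{w/2}+\epsilon^{-2})$ calls, even when $\tail_w(\cE)=0$.
\end{itemize}
\end{theorem*}

The first bound is our main hardness result. At any fixed error rate, however small, polynomially many incoherent experiments cannot show that independent depolarizing noise is anything other than a single unitary acting on the same $n$ qubits. The bounds of~\cite{ACQ,CCHL,CWLY} concern the endpoint $p=3/4$.

The second bound is a direct consequence of~\cite{CWLY}. Together with our algorithm, it shows that the incoherent complexity at constant precision is $2^{\Theta(w)}$. Table~\ref{tab} collects the results.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\hline
& Coherent, upper & Incoherent, upper & Incoherent, lower\\
\hline
All channels~\cite{CWLY} & $O(\epsilon^{-2})$, $n+O(1)$ ancillas & $O(2^{n/2}\epsilon^{-2})$ & $\Omega(2^{n/2}+\epsilon^{-2})$\\
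$\tail_w\le\epsilon/10$ & $O(\epsilon^{-2})$, no ancilla$^*$ & $O(\zeta^w\epsilon^{-2})$ & $\Omega(2^{w/2}+\epsilon^{-2})$\\
$\cD_p^{\otimes n}$ vs unitary & $O(1)$, no ancilla$^\dag$ & $\exp(O(pn))$ & $\exp(\Omega((pn)^{1/3}))$\\
\hline
\end{tabular}
\caption{Numbers of calls. The last row assumes $1/n\le p\le3/4$. $^*$For $w\le0.07n$ and $\epsilon\ge20\cdot2^{-n/50}$. $^\dag$For $p\le0.06$ and large $n$.}
\label{tab}
\end{table}

\textbf{Applications}. Suppose the noise is an unknown constant-depth circuit of two-qubit channels, with arbitrary connectivity and with fidelity at least a known constant. Then $O(\epsilon^{-2-\alpha})$ incoherent calls suffice for any fixed $\alpha>0$, which nearly matches the coherent optimum. The main lower bound extends to whole circuits of polynomial depth with local depolarizing noise of constant rate. See Section~\ref{sec:bench}.

\subsection{Overview of the techniques}
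\textbf{Upper bound}. Errors of weight at most $w$ span a space whose dimension grows like $n^w$, so restricting the Jamio{\l}kowski state to this space does not remove $n$. Our incoherent algorithm compresses it much further. We rotate all qubits of a random product state by a common angle, held in superposition in a small ancilla, and look at the Fourier components of the amplitude for the state to survive the noise. This resembles phase cycling in multiple-quantum NMR~\cite{BMGP}. If frequency $j$ is given the weight $\zeta^j$, these amplitudes represent the low-weight errors \emph{isometrically}, on a measure space of total mass $O(\zeta^w)$. The unitarity becomes a mean squared interference visibility.

With coherent access, a stabilizer code transfers the process matrix to its syndrome register, as in code-based process tomography~\cite{OSB}. The same code protects this register during a second call. The device thus serves as its own quantum memory.

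\medskip
\textbf{Lower bound}. We need a unitary that imitates noise with no environment and no fresh randomness. Haar-random unitaries are too far from the identity, and products of small rotations are exposed by single-qubit tomography. We instead hash half of the qubits, and let the hash value select an error on the other half. Then we exchange the halves. The hash returns the first member of a list of random subcubes that contains its argument; it combines Broder's min-hash~\cite{Bro} with random terms in the style of Talagrand~\cite{Tal}.

Hashing disturbs the qubits that it reads, with correlated errors that an experiment could detect. For our hash, the inverse of the average disturbance has only two terms. This lets us bias the selected errors so that the two effects compose to independent noise, up to a tiny error. It remains to show that one fixed list looks like a fresh list in every call. We replace one subcube at a time, using a hybrid argument of the type in~\cite{BBBV}. The key step is an uncertainty principle for subcubes, which prevents the algorithm from hitting the same subcube twice.

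\medskip
\textbf{Discussion}. Two gaps remain. We locate the base of the exponential in $w$ only between $\sqrt2$ and $\zeta$. For $\cD_p^{\otimes n}$ itself, we do not know which exponent between $(pn)^{1/3}$ and $pn$ is correct. We also make no claim that the imitating unitary, or the decoder in the coherent algorithm, has a small circuit.

\section{Preliminaries}
We write $P,Q$ for elements of $\{I,X,Y,Z\}^{\otimes n}$ and $|P|$ for the number of non-identity factors. For bit strings, $|x-y|$ is the Hamming distance. Identity operators on ancillas are omitted.

\subsection{Quantum channels}
Every $n$-qubit channel has a unique expansion
\[
\cE(\rho)=\sum_{P,Q}\chi_{PQ}\,P\rho Q .
\]
The \emph{process matrix} $\chi$ is the Jamio{\l}kowski state written in the Bell basis. It is a density matrix, so $|\chi_{PQ}|^2\le\chi_{PP}\chi_{QQ}$. Its diagonal entries are the Pauli error rates, and $\chi_{II}$ is the entanglement fidelity. The channel is a \emph{Pauli channel} if $\chi$ is diagonal.

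\subsection{Unitarity}
\begin{definition}[Unitarity and weight tail]
\[
\fu(\cE):=\tr(\chi^2)=\sum_{P,Q}|\chi_{PQ}|^2,\qquad \tail_w(\cE):=\sum_{|P|>w}\chi_{PP}.
\]
\end{definition}
Composing with a unitary does not change $\fu$. If a device is meant to implement a known gate, we may therefore undo that gate and apply our results to the remaining noise.

\section{Upper bounds}\label{sec:upper}
\subsection{A common framework: filtered unitarity}
Both algorithms see each error $P$ with some efficiency $\varphi(P)\in[0,1]$. Define
\[
\fu_\varphi:=\sum_{P,Q}\varphi(P)\varphi(Q)|\chi_{PQ}|^2,\qquad \ft_\varphi:=\sum_P\varphi(P)\chi_{PP}.
\]
\begin{proposition}\label{prop:filter}
$\fu_\varphi\le\fu(\cE)\le\fu_\varphi+2(1-\ft_\varphi)$.
\end{proposition}
\begin{proof}
We have $0\le\fu(\cE)-\fu_\varphi\le\sum_{P,Q}(1-\varphi(P)\varphi(Q))\chi_{PP}\chi_{QQ}=1-\ft_\varphi^2\le2(1-\ft_\varphi)$.
\end{proof}

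\subsection{Coherent access}
Split the qubits into a register $\mathsf S$ of $m=\lfloor n/2\rfloor$ qubits and a register $\mathsf L$ holding the rest. Let $\mathsf L'$ consist of the first $m$ qubits of $\mathsf L$. Given a Clifford unitary $V$, let $\syn(P)\in\mathbb F_2^m$ record which qubits of $\mathsf S$ are flipped by $V^\dag PV$. This map is additive and onto. For each $y$, choose $P_y$ of minimum weight with $\syn(P_y)=y$; thus $P_0=I$. For a Pauli string $W$, define
\[
\Gamma_W\ket y_{\mathsf S}\ket\psi_{\mathsf L}:=P_yWV\ket0_{\mathsf S}\ket\psi_{\mathsf L}.
\]
Different values of $y$ give orthogonal syndrome spaces, so $\Gamma_W$ is unitary. Let \textsc{Extract} be the channel that picks a fresh uniformly random $W$ and applies $\Gamma_W$, then $\cE$, then $\Gamma_W^\dag$.

\begin{algorithm}[ht]
\caption{One run with coherent access}\label{alg:co}
\begin{algorithmic}[1]
\State pick a uniformly random Clifford unitary $V$ and prepare $\ket{0^n}$
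\State apply \textsc{Extract}, swap $\mathsf S$ with $\mathsf L'$, and apply \textsc{Extract} again
\State measure the swap operator of $\mathsf S$ and $\mathsf L'$, and return the outcome $\pm1$
\end{algorithmic}
\end{algorithm}
The last step needs only pairwise Bell measurements~\cite{GC}, so the run uses no ancilla.

\begin{theorem}[Upper bound, coherent access]\label{thm:co}
Let $v=\sum_{i\le w}\binom ni3^i$. The mean output of Algorithm~\ref{alg:co} is within $4\tail_w(\cE)+4v2^{-m}$ of $\fu(\cE)$. In particular, if $\tail_w(\cE)\le\epsilon/10$, $w\le0.07n$ and $\epsilon\ge20\cdot2^{-n/50}$, then the average of $O(\epsilon^{-2})$ runs estimates $\fu(\cE)$ to precision $\epsilon$.
\end{theorem}
\begin{proof}
Fix $V$, and let $\varphi$ be the indicator of the set $\{P_y\}_y$. The residual error $R_P:=P_{\syn(P)}P$ has zero syndrome. Hence $R_PV\ket0\ket\psi=V\ket0A_P\ket\psi$ for a unitary $A_P$ on $\mathsf L$, and
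\[
\Gamma_W^\dag P\,\Gamma_W\ket0\ket\psi=\pm\ket{\syn(P)}\,A_P\ket\psi .
\]
The sign is $+$ if $W$ commutes with $R_P$ and $-$ otherwise. Averaging over $W$ removes all terms $\chi_{PQ}$ for which $R_P$ is not proportional to $R_Q$. What remains is a sum of completely positive maps, one for each residual error up to phase. The residual error is trivial exactly when $\varphi(P)=1$, and then $A_P=I$. Therefore, for every positive semidefinite $\rho$ on $\mathsf L$,
\[
\textsc{Extract}(\ketbra00\otimes\rho)\ \ge\ \tilde\chi\otimes\rho,
\qquad \tilde\chi:=\sum_{y,y'}\chi_{P_yP_{y'}}\ketbra y{y'} .
\]
Apply this twice. The final state of $\mathsf{SL}'$ is $\tilde\chi\otimes\tilde\chi$ plus a positive operator of trace $1-\ft_\varphi^2$. So the mean output is within $2(1-\ft_\varphi)$ of $\tr(\tilde\chi^2)=\fu_\varphi$. By Proposition~\ref{prop:filter}, it is within $4(1-\ft_\varphi)$ of $\fu(\cE)$.

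For $P\ne Q$, the operator $V^\dag PQV$ is a uniformly random non-identity Pauli string up to phase. Thus $\syn(P)=\syn(Q)$ with probability at most $2^{-m}$. If $|P|\le w$ and $\varphi(P)=0$, then $P$ shares its syndrome with another string of weight at most $w$. Hence $\E_V(1-\ft_\varphi)\le\tail_w(\cE)+v2^{-m}$, which proves the first claim.

For $w\le0.07n$, the entropy bound on Hamming balls gives $v\le2^{0.48n}$, so $v2^{-m}\le2\cdot2^{-n/50}\le\epsilon/10$. The bias is then at most $0.8\epsilon$, and Chebyshev's inequality finishes the proof.
\end{proof}

\subsection{Incoherent access}
Fix an integer $w\ge1$. Put $\ell=2w+1$ and $\theta_a=2\pi a/\ell$. A \emph{frame} $g=(g_1,\dots,g_n)$ is a tuple of independent, uniformly random single-qubit Clifford unitaries. For $-w\le j\le w$, define
\[
\ket{g_\theta}:=\bigotimes_{i=1}^n g_i\frac{\ket0+e^{\mathrm i\theta}\ket1}{\sqrt2},
\qquad
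\ket{g,j}:=\frac1{\sqrt\ell}\sum_{a=0}^{\ell-1}e^{\mathrm ij\theta_a}\ket{g_{\theta_a}}\ket a .
\]
The last register is an ancilla. For a fixed frame, the $\ell$ vectors $\ket{g,j}$ are orthonormal.

A \emph{setting} is a pair $s=(g,j)$, and its mass is $\varpi(s):=\Pr[g]\,\zeta^j$. The total mass is $\sum_{|j|\le w}\zeta^j\le2\zeta^w$. Put $c_P(s):=\bra{g,j}P\ket{g,0}$.

\begin{lemma}[Isometry]\label{lem:iso}
There is a function $\varphi$ with values in $[0,1]$, equal to $1$ whenever $|P|\le w$, such that
\[
\sum_s\varpi(s)\,c_P(s)\overline{c_Q(s)}=\delta_{PQ}\,\varphi(P).
\]
\end{lemma}
\begin{proof}
A random single-qubit Clifford unitary acts on Bloch vectors by a rotation $R$ with $\E Rx=0$ and $\E(Rx)(Ry)^{\mathsf T}=(x\cdot y)I/3$. The qubits are independent, so
\[
\E_g\,\bra{g_\theta}P\ket{g_\theta}\bra{g_{\theta'}}Q\ket{g_{\theta'}}
=\delta_{PQ}\Big(\frac{\cos(\theta-\theta')}3\Big)^{|P|}.
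\]
Let $S$ be a sum of $|P|$ independent uniform signs, so that $(\cos\theta)^{|P|}=\E e^{\mathrm i\theta S}$. Let $\bar S\in[-w,w]$ be its residue modulo $\ell$. Since $c_P(g,j)=\ell^{-1}\sum_ae^{-\mathrm ij\theta_a}\bra{g_{\theta_a}}P\ket{g_{\theta_a}}$, we obtain
\[
\E_g\,c_P(g,j)\overline{c_Q(g,j)}=\delta_{PQ}\,3^{-|P|}\Pr[\bar S=j].
\]
So the identity holds with $\varphi(P)=3^{-|P|}\E\zeta^{\bar S}$. Both $S$ and $\bar S$ are symmetric, and $|\bar S|\le|S|$. Therefore
\[
\E\zeta^{\bar S}=\E\cosh(\bar S\ln\zeta)\le\E\cosh(S\ln\zeta)=\Big(\frac{\zeta+\zeta^{-1}}2\Big)^{|P|}=3^{|P|}.
\]
If $|P|\le w$, then $\bar S=S$ and equality holds.
\end{proof}

For settings $s=(g,j)$ and $s'=(g',j')$, define
\[
K(s,s'):=\bra{g,j}\,\cE\big(\ketbra{g,0}{g',0}\big)\,\ket{g',j'}=\sum_{P,Q}\chi_{PQ}\,c_P(s)\overline{c_Q(s')},
\qquad q(s):=K(s,s).
\]
Thus $q(s)$ is the probability of finding $\ket{g,j}$ after applying $\cE$ to $\ket{g,0}$. We call this event a \emph{click} at $s$. The kernel $K$ is positive semidefinite, so $|K(s,s')|^2\le q(s)q(s')$. Lemma~\ref{lem:iso} gives
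\begin{equation}\label{eq:parseval}
\sum_s\varpi(s)q(s)=\ft_\varphi,\qquad
\sum_{s,s'}\varpi(s)\varpi(s')|K(s,s')|^2=\fu_\varphi .
\end{equation}
We will sample settings with intensity $\varpi q$ and estimate their squared visibility $|K(s,s')|^2/(q(s)q(s'))$. The denominators are handled by inverse sampling~\cite{Hal}.

\begin{lemma}[Visibility estimator]\label{lem:vis}
Let $q=q(s)$ and $q'=q(s')$ be positive. With $O(1/q+1/q')$ incoherent calls in expectation and one further ancilla qubit, one can produce a real random variable $Y(s,s')$ with
\[
\E Y=\frac{|K(s,s')|^2}{qq'},\qquad \E Y^2\le36 .
\]
The procedure does not need to know $q$ or $q'$.
\end{lemma}
\begin{proof}
Write $K=K(s,s')$. Apply $\cE$ to $(\ket{g,0}\ket0+\ket{g',0}\ket1)/\sqrt2$. On the span of $\ket{g,j}\ket0$ and $\ket{g',j'}\ket1$, the output state has the block
\[
\frac12\begin{pmatrix}q&K\\ \bar K&q'\end{pmatrix}.
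\]
Measure the observables $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&\mathrm i\\-\mathrm i&0\end{smallmatrix}\right)$, extended by zero, in two separate calls. Take the outcomes as the real and imaginary parts of $\xi$. Then $\E\xi=K$ and $\E|\xi|^2=q+q'$.

Let $R$ be the number of trials up to the second click at $s$. Then $\E R=2/q$ and
\[
\E\frac1R\le\sum_{i\ge2}\frac{(i-1)q^2(1-q)^{i-2}}{i-1}=q .
\]
Define $R'$ in the same way for $s'$, and let $\hat K$ be the average of $\max(R,R')$ fresh samples of $\xi$. Then
\[
\E\hat K=K,\qquad\E|\hat K|^2\le|K|^2+(q+q')\min(q,q')\le3qq'.
\]
Finally, let $G$ and $G'$ be the numbers of trials up to the first click at $s$ and at $s'$. We have $\E G=1/q$ and $\E G^2\le2/q^2$, and similarly for $G'$. Generate $G$, $G'$ and two copies $\hat K_1,\hat K_2$ of $\hat K$, all independently. Then $Y=GG'\operatorname{Re}(\hat K_1\overline{\hat K_2})$ has the stated properties.
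\end{proof}

\begin{algorithm}[ht]
\caption{One run with incoherent access}\label{alg:inco}
\begin{algorithmic}[1]
\State set $N=\lceil\zeta^w\rceil$ and start with an empty list $\cL$
\For{$i=1,\dots,N$}
\State draw a frame $g$ and apply $\cE$ to $\ket{g,0}$
\State measure with the projectors onto the vectors $\ket{g,j}$ and onto their complement
\State if the outcome is $j$, append $(g,j)$ to $\cL$ with probability $\zeta^j/N$
\EndFor
\State build a second list $\cL'$ in the same way
\State return $|\cL|$ and $Z=\sum_{s\in\cL,\,s'\in\cL'}Y(s,s')$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound, incoherent access]\label{thm:inco}
For all $n$, $w\ge1$ and $0<\epsilon<1$, there is an algorithm that makes $O(\zeta^w\epsilon^{-2})$ incoherent calls, uses an ancilla of dimension $4w+2$, and outputs an interval. For every $n$-qubit channel $\cE$, with probability at least $2/3$, the interval contains $\fu(\cE)$ and has length at most $\epsilon+2\tail_w(\cE)$.
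\end{theorem}
\begin{proof}
In Algorithm~\ref{alg:inco}, a setting $s$ occurs in $\cL$ exactly $\varpi(s)q(s)$ times in expectation. Also $K(s,s')=0$ whenever $q(s)q(s')=0$. By \eqref{eq:parseval} and Lemma~\ref{lem:vis},
\[
\E|\cL|=\ft_\varphi,\qquad\E Z=\fu_\varphi .
\]
The length $|\cL|$ is binomial with mean at most $1$, so $\E|\cL|^2\le2$. Conditioning on the lists gives $\E Z^2\le36\,\E|\cL|^2\,\E|\cL'|^2\le144$. The expected number of calls in one run is
\[
2N+\sum_{s,s':\,q(s)q(s')>0}\varpi(s)\varpi(s')\,q(s)q(s')\;O\Big(\frac1{q(s)}+\frac1{q(s')}\Big)=O(\zeta^w).
\]
Average $O(\epsilon^{-2})$ runs. By Chebyshev's inequality, with probability at least $5/6$ the averages $\hat\fu$ and $\hat\ft$ are within $\epsilon/6$ of $\fu_\varphi$ and $\ft_\varphi$. By Markov's inequality, stopping after $O(\zeta^w\epsilon^{-2})$ calls adds at most $1/6$ to the failure probability. Output
\[
\big[\,\hat\fu-\epsilon/6,\ \ \hat\fu+2(1-\hat\ft)+\epsilon/2\,\big].
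\]
This interval contains $\fu(\cE)$ by Proposition~\ref{prop:filter}. Its length is at most $\epsilon+2(1-\ft_\varphi)$, and $1-\ft_\varphi\le\tail_w(\cE)$ by Lemma~\ref{lem:iso}.
\end{proof}
If $\tail_w(\cE)\le\epsilon/10$, the midpoint of the interval is within $\epsilon$ of $\fu(\cE)$.

\section{Lower bounds}\label{sec:lower}
\subsection{Prerequisites}
We use the tree representation of incoherent algorithms~\cite{CCHL,CWLY}. After a history $h$ of outcomes, the algorithm prepares a unit vector $\ket{\phi_h}$ on the system and an ancilla. It calls the channel and measures with vectors $\ket{\psi_{ho}}$ such that $\sum_o\ketbra{\psi_{ho}}{\psi_{ho}}=I$. This loses no generality, since we may fix the random coins, purify the inputs and refine the measurements. The \emph{advantage} of an algorithm between two oracles is the total variation distance between its two distributions of final histories.

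We will work with amplitudes. For operators $O_1,\dots,O_t$ and a history $h$ of length $t$, put
\[
a_h[O_1,\dots,O_t]:=\prod_{i=1}^t\bra{\psi_{h_{\le i}}}O_i\ket{\phi_{h_{<i}}}.
\]
If the $O_i$ are unitary, then $|a_h|^2$ is the probability of $h$ when call $i$ applies $O_i$. For arbitrary operators,
\begin{equation}\label{eq:complete}
\sum_o\big|a_{ho}[O_1,\dots,O_{t+1}]\big|^2=\big|a_h[O_1,\dots,O_t]\big|^2\,\|O_{t+1}\phi_h\|^2 .
\end{equation}

\subsection{Local depolarizing vs unitary channel}
\begin{problem}\label{prob}
An $n$-qubit channel is either $\cD_p^{\otimes n}$ or some unknown unitary channel. Decide which, with success probability at least $2/3$ in either case.
\end{problem}
We prove hardness for a larger family of product channels.

\begin{theorem}[Lower bound, incoherent access]\label{thm:lower}
There are absolute constants $c_0,c_1>0$ with the following property. Let $1/n\le p\le3/4$, let $\Lambda_1,\dots,\Lambda_n$ be unital qubit channels, and let $\cN=\bigotimes_i(\cD_p\circ\Lambda_i)$. There is a random $n$-qubit unitary $U$, drawn once and used in all calls, such that every algorithm with $T$ incoherent calls has advantage at most
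\[
c_0\,T^4\exp\big(-c_1(pn)^{1/3}\big)
\]
between $U$ and $\cN$. In particular, Problem~\ref{prob} requires $\exp(\Omega((pn)^{1/3}))$ incoherent calls.
\end{theorem}

The unitary is made of two copies of the following building block. Take a control register of $m$ qubits, and choose $\sigma_i\in\{X,Y,Z\}$ for each of them. Let $\ket x$, $x\in\{0,1\}^m$, be the joint eigenbasis of the $\sigma_i$. Fix $0<\gamma<1$ and put $r=1-\gamma$.

A \emph{random subcube} $C\subseteq\{0,1\}^m$ treats the coordinates independently. It fixes a coordinate to $0$ with probability $\gamma/(1+\gamma)$, fixes it to $1$ with the same probability, and otherwise leaves it free. With $\delta:=(1+\gamma)^{-m}$,
\begin{equation}\label{eq:pair}
\Pr[x\in C]=\delta,\qquad\Pr[x,y\in C]=\delta\,r^{|x-y|}.
\end{equation}

\begin{definition}[List unitary]
Let $\mathcal F$ be a mixture of unitary channels on a target register. Let $W$ be a unitary drawn from this mixture and multiplied by a uniformly random sign, so that $\E W=0$. Draw $C_1,W_1,C_2,W_2,\dots$ independently. Let $J(x)$ be the least $j$ with $x\in C_j$, which exists almost surely. The list unitary for $\mathcal F$ is
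\[
\sum_x\ketbra xx\otimes W_{J(x)} .
\]
\end{definition}

We have $J(x)=J(y)$ exactly when the first subcube that contains one of $x,y$ contains both. By \eqref{eq:pair} and $\E W=0$, the mean channel of a list unitary is $\cS\otimes\mathcal F$, where
\begin{equation}\label{eq:S}
\cS(\ketbra xy)=\Pr[J(x)=J(y)]\,\ketbra xy=\frac{r^{|x-y|}}{2-r^{|x-y|}}\,\ketbra xy .
\end{equation}
The map $\cS$ is a channel, being an average of projective measurements with the outcome discarded.

On a basis input $\ket x$, a list unitary applies the same $W_j$ in every call, and this is easy to notice. The next lemma shows that only such concentrated inputs reveal that the list is fixed. For a state $\rho$ of the control register, define
\[
\kappa(\rho):=\max_y\sum_x\bra x\rho\ket x\,(1-\gamma/4)^{|x-y|}.
\]

\begin{lemma}[A fixed list looks fresh]\label{lem:list}
Let $0<\eta<1$. Suppose that an algorithm makes $T$ incoherent calls, and that after every history the control marginal of its input has $\kappa\le\eta$. Then its advantage between a list unitary, drawn once, and the channel $\cS\otimes\mathcal F$ is at most $74\,T^4\sqrt\eta\,\ln(e/\eta)$.
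\end{lemma}
We prove this in Section~\ref{sec:list}. Its hypothesis holds when the basis is random and independent of the input.

\begin{lemma}\label{lem:basis}
For a fixed state $\rho$ and independent uniform $\sigma_1,\dots,\sigma_m$, we have $\E\,\kappa(\rho)^2\le(1-\gamma/24)^m$. For a fixed basis, Pauli channels do not increase $\kappa$.
\end{lemma}
\begin{proof}
Let $\mu(x)=\bra x\rho\ket x$. The kernel $(1-\gamma/4)^{|x-y|}$ is positive semidefinite with unit diagonal. The Cauchy--Schwarz inequality and the Fourier expansion of the kernel give
\[
\kappa(\rho)^2\le\sum_{x,y}\mu(x)\mu(y)(1-\gamma/4)^{|x-y|}
=\sum_{S\subseteq[m]}\Big(1-\frac\gamma8\Big)^{m-|S|}\Big(\frac\gamma8\Big)^{|S|}\Big(\tr\rho\prod_{i\in S}\sigma_i\Big)^2 .
\]
The squared expectations of all Pauli strings on $S$ sum to $2^{|S|}\tr(\rho_S^2)\le2^{|S|}$. So the last factor has mean at most $(2/3)^{|S|}$, and the first claim follows. A Pauli channel replaces $\mu$ by a mixture of its translates, which gives the second.
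\end{proof}

Next we cancel the correlations introduced by $\cS$.

\begin{lemma}[Compensation]\label{lem:comp}
Let $1/n\le p\le3/4$, $k=(pn)^{1/3}$, $\gamma=k/(12n)$ and $m\le n$. For every choice of the $\sigma_i$, there is a Pauli channel $\cM$ such that $\cM\cS=\cS\cM$ and
\[
\|\cM\cS-\cD_p^{\otimes m}\|_\diamond\le2e^{-k/2}.
\]
\end{lemma}
\begin{proof}
By symmetry, assume that every $\sigma_i$ is $Z$. Let $\mathcal R$ be the linear map that multiplies the off-diagonal entries of a qubit operator by $1/r$. Explicitly, $\mathcal R(\rho)=(1+a)\rho-aZ\rho Z$ with $a=\gamma/(2r)\le\gamma$. By \eqref{eq:S},
\[
\cS^{-1}=2\mathcal R^{\otimes m}-\mathrm{id}.
\]
In particular, $\cS$ commutes with all Pauli channels.

Let $f=(1-p,p/3,p/3,p/3)$ be the error rates of $\cD_p$. The map $\mathcal R\cD_p$ has rates $f'=f+(b,0,0,-b)$, where $b=a(1-4p/3)\in[0,\gamma]$. Put $x_P=f'(P)/f(P)-1$. Every entry of $f$ is at least $p/3$, so
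\[
|x_P|\le\frac{3\gamma}p=\frac1{4k^2},\qquad\sum_Pf(P)x_P=0,\qquad\sum_Pf(P)x_P^2\le\frac{6\gamma^2}p .
\]
In particular, $f'$ is a positive probability vector. For $k\ge1$ and $|x|\le1/(4k)$, Taylor's theorem gives $(1+x)^{-k}\le1-kx+3k^2x^2$. Hence
\[
\sum_Pf(P)\Big(\frac{f(P)}{f'(P)}\Big)^k\le1+\frac{18k^2\gamma^2}p=1+\frac k{8n}.
\]
The map $\cS^{-1}\cD_p^{\otimes m}$ has the signed rates $2f'^{\otimes m}-f^{\otimes m}$, which sum to $1$. Their negative part has mass at most
\[
\Pr_{P\sim f^{\otimes m}}\big[f^{\otimes m}(P)>2f'^{\otimes m}(P)\big]\le2^{-k}\Big(1+\frac k{8n}\Big)^m\le e^{-k/2},
\]
by Markov's inequality. Let the rates of $\cM$ be the positive part, normalized. Then $\|\cM-\cS^{-1}\cD_p^{\otimes m}\|_\diamond\le2e^{-k/2}$. Composing with the channel $\cS$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $k$ and $\gamma$ from Lemma~\ref{lem:comp}, and put $\eta=e^{-k/2592}$. Since $n\ge2$, we can split the qubits into registers $A$ and $B$ of at least $n/3$ qubits each. For either size $m$,
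\begin{equation}\label{eq:eta}
(1-\gamma/24)^m\le e^{-k/864}=\eta^3 .
\end{equation}

\medskip\noindent\textbf{The unitary}.
Draw $\sigma=(\sigma_1,\dots,\sigma_n)$ uniformly. It determines the channels $\cS_A,\cS_B$ of \eqref{eq:S} and the channels $\cM_A,\cM_B$ of Lemma~\ref{lem:comp}. Let $\Lambda_A,\Lambda_B$ be the products of the $\Lambda_i$ on the two registers. Every unital qubit channel is a mixture of unitary channels~\cite{LS}. So we may define $U=U_2U_1$, where, independently given $\sigma$,
\begin{itemize}
\item $U_1$ is a list unitary with control $A$, for the channel $\cM_B\Lambda_B$ on $B$;
\item $U_2$ is a list unitary with control $B$, for the channel $\Lambda_A\cM_A$ on $A$.
\end{itemize}
Given $\sigma$, the mean channel of $U$ is
\[
\cN_\sigma=(\Lambda_A\cM_A\cS_A)\otimes(\cS_B\cM_B\Lambda_B).
\]
The channel $\cD_p$ commutes with every unital qubit channel. Lemma~\ref{lem:comp} therefore gives $\|\cN_\sigma-\cN\|_\diamond\le4e^{-k/2}$ for every $\sigma$.

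\medskip\noindent\textbf{Removing concentrated inputs}.
Fix an algorithm $\mathcal A$. Call an input $\rho$ \emph{bad} for $\sigma$ if $\kappa(\rho_A)>\eta$ or $\kappa(\Lambda_B(\rho_B))>\eta$. Let $\mathcal A_\sigma$ follow $\mathcal A$ until it is about to use a bad input. It then aborts, and spends its remaining calls on the maximally mixed state. That state has $\kappa=(1-\gamma/8)^m\le\eta$ on each register, so $\mathcal A_\sigma$ never uses a bad input.

When the oracle is $\cN$, the history of $\mathcal A$ is independent of $\sigma$. By Lemma~\ref{lem:basis}, \eqref{eq:eta} and Markov's inequality,
\begin{equation}\label{eq:abort}
\Pr_{\sigma,\,\cN}[\mathcal A_\sigma\text{ aborts}]\le2T\eta .
\end{equation}

\medskip\noindent\textbf{Replacing the lists}.
Fix $\sigma$ and run $\mathcal A_\sigma$. First condition on $U_2$ and regard it as part of the measurement. Lemma~\ref{lem:list} lets us replace $U_1$ by its mean channel. Next regard this mean channel as part of the state preparation. The control marginal entering $U_2$ is now $\cM_B\Lambda_B(\rho_B)$, which has $\kappa\le\eta$ by Lemma~\ref{lem:basis}. So Lemma~\ref{lem:list} also lets us replace $U_2$ by its mean channel. Finally, replace $\cN_\sigma$ by $\cN$. The advantage of $\mathcal A_\sigma$ between $U$ and $\cN$ is thus at most
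\[
\beta:=148\,T^4\sqrt\eta\,\ln(e/\eta)+2Te^{-k/2}.
\]

\medskip\noindent\textbf{Final step}.
Let $F$ be any set of final histories of $\mathcal A$. Averaging over $\sigma$ and using \eqref{eq:abort},
\[
\Pr_\cN[F]\le\Pr_\cN[F,\text{ no abort}]+2T\eta\le\Pr_U[F,\text{ no abort}]+\beta+2T\eta\le\Pr_U[F]+\beta+2T\eta .
\]
Hence the advantage of $\mathcal A$ is at most $\beta+2T\eta\le c_0T^4e^{-c_1k}$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:list}}\label{sec:list}
We begin with the uncertainty principle. An amplitude that has interacted once with the subcube $C$ is a linear combination of the indicators $1[x\in C]$. No such amplitude can concentrate on subcubes that a spread-out input is likely to hit.

\begin{lemma}[Uncertainty principle for subcubes]\label{lem:unc}
Let $\mu(x)=\bra x\rho\ket x$, and let $f(C)=\sum_x\alpha_x1[x\in C]$ with arbitrary complex coefficients. Then
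\[
\E_C\big[|f(C)|^2\mu(C)\big]\le\kappa(\rho)\,\E_C|f(C)|^2 .
\]
\end{lemma}
\begin{proof}
Consider the positive definite matrices
\[
H=\begin{pmatrix}1&r\\r&1\end{pmatrix},\qquad
H_0=\begin{pmatrix}1&r\\r&r\end{pmatrix},\qquad
H_1=\begin{pmatrix}r&r\\r&1\end{pmatrix}.
\]
The coordinates of $C$ are independent, so
\[
\E|f(C)|^2=\delta\,\alpha^\dag H^{\otimes m}\alpha,\qquad
\E\big[|f(C)|^21[y\in C]\big]=\delta\,\alpha^\dag\Big(\bigotimes_iH_{y_i}\Big)\alpha .
\]
Put $N_b=H^{-1/2}H_bH^{-1/2}$ and $N_y=\bigotimes_iN_{y_i}$. It suffices to show $\|\sum_y\mu(y)N_y\|\le\kappa(\rho)$.

Since $H_b\le H$, we have $\|N_b\|\le1$. On the vectors $(1,1)$ and $(1,-1)$, the matrix $H_0+H_1$ has eigenvalues $1+3r$ and $1-r$, while $H$ has eigenvalues $1+r$ and $1-r$. Hence $N_0+N_1\le cI$ with $c=2-\gamma/2$. It follows that
\[
N_0^{1/2}N_1N_0^{1/2}\le N_0(cI-N_0)\le(c^2/4)I,
\]
that is, $\|N_0^{1/2}N_1^{1/2}\|\le1-\gamma/4$. Taking tensor products gives $\|N_y^{1/2}N_{y'}^{1/2}\|\le(1-\gamma/4)^{|y-y'|}$.

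The operator $\sum_y\mu(y)N_y$ has the same norm as the block Gram matrix with blocks $\sqrt{\mu(y)\mu(y')}\,N_y^{1/2}N_{y'}^{1/2}$. This norm is at most that of the scalar matrix with entries $\sqrt{\mu(y)\mu(y')}(1-\gamma/4)^{|y-y'|}$. On the support of $\mu$, the scalar matrix is similar to the one with entries $\mu(y')(1-\gamma/4)^{|y-y'|}$, whose row sums are at most $\kappa(\rho)$.
\end{proof}

Call a list entry $(C_j,W_j)$ \emph{shared} if it is drawn once for all calls, and \emph{fresh} if it is drawn again for each call. We will prove the following claim:
\begin{equation}\label{eq:claim}
\begin{gathered}
\text{changing one entry from shared to fresh moves the distribution}\\
\text{of final histories by at most $72\,T^4\delta\sqrt\eta$ in total variation.}
\end{gathered}
\end{equation}
The other entries may be shared or fresh.

The claim implies Lemma~\ref{lem:list}. Make the first $M=\lceil\delta^{-1}\ln(1/\eta)\rceil$ entries fresh, one at a time, at a total cost of at most $72\,T^4\sqrt\eta\ln(e/\eta)$. The later entries now matter only for those $x$ that miss $M$ fresh subcubes. This part of any input has expected squared norm $(1-\delta)^M\le\eta$. So making all later entries fresh costs at most $2\sqrt\eta$ per call. When every entry is fresh, the oracle is $\cS\otimes\mathcal F$.

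\medskip\noindent\textbf{Isolating one entry}.
To prove \eqref{eq:claim}, condition on the values of all other entries in all calls. Let $z=(C,W)$ be the remaining entry, and let $\Pi_C=\sum_{x\in C}\ketbra xx$. Let $G_t$ be the unitary of call $t$ with this entry deleted. Let $G_t^z=G_t+D_t$ be the unitary with the entry present. Then
\begin{equation}\label{eq:D}
D_t=\Delta_t(W)\,\Pi_C,
\end{equation}
where $\Delta_t(W)$ is block diagonal in $x$, has norm at most $2$, and does not depend on $C$. Indeed, its block at $x$ is zero if an earlier entry contains $x$, and otherwise it is $W$ minus the block of $G_t$. Write $\mu_h(C)=\|\Pi_C\phi_h\|^2$. Then
\begin{equation}\label{eq:Dsmall}
\|D_t\phi_h\|^2\le4\mu_h(C),\qquad\E\mu_h(C)=\delta .
\end{equation}

Let experiment $t$ use one value of $z$ in calls $1,\dots,t$ and fresh values afterwards. The entry is fresh in experiment $1$ and shared in experiment $T$. Fix a set of final histories, and let $d_t$ be the difference between its probabilities in experiments $t$ and $t-1$. It suffices to show $|d_t|\le72\,T^3\delta\sqrt\eta$.

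Below, $h$ ranges over histories of length $t-1$. Given $h$, the $t$-th measurement and the rest of the run define an operator $0\le F_h\le I$ on the output of call $t$, whose expectation is the probability of ending in the set. It is the same in both experiments and does not depend on $z$. Define
\begin{align*}
a_h&:=a_h[G_1,\dots,G_{t-1}],\\
b_h(z)&:=a_h[G_1^z,\dots,G_{t-1}^z]-a_h,\\
e_h(z)&:=\bra{\phi_h}G_t^{z\dag}F_hG_t^z\ket{\phi_h}-\bra{\phi_h}G_t^\dag F_hG_t\ket{\phi_h}.
\end{align*}
Then $d_t=\E_z\sum_h|a_h+b_h|^2(e_h-\E e_h)$. Since $a_h$ does not depend on $z$,
\begin{equation}\label{eq:dt}
d_t=\E_z\sum_h\big(2\operatorname{Re}(\bar a_hb_h)+|b_h|^2\big)(e_h-\E e_h).
\end{equation}

\medskip\noindent\textbf{The effect on the current call}.
The trace distance of two unit vectors is at most their Euclidean distance. So \eqref{eq:Dsmall} gives
\begin{equation}\label{eq:e1}
|e_h|\le2\sqrt{\mu_h(C)} .
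\end{equation}
For a second bound, let $\nu_h(C)=\|\Pi_CF_hG_t\phi_h\|^2$. This is a measure on $\{0,1\}^m$ of mass at most $1$, independent of $z$. Expanding $e_h$ and using $D_t=\Pi_CD_t\Pi_C$ gives
\[
|e_h|\le4\sqrt{\nu_h(C)\mu_h(C)}+4\mu_h(C).
\]
By \eqref{eq:pair}, $r\le1-\gamma/4$ and the hypothesis $\kappa\le\eta$,
\[
\E\,\nu_h(C)\mu_h(C)=\delta\sum_{x,y}\nu_h(y)\mu_h(x)r^{|x-y|}\le\delta\eta .
\]
In the same way $\E\mu_h(C)^2\le\delta\eta$. Therefore
\begin{equation}\label{eq:e2}
\E e_h^2\le64\,\delta\eta .
\end{equation}

\medskip\noindent\textbf{The effect on the history}.
For a family $v=(v_h(z))$ indexed by histories of a fixed length, let $\|v\|^2=\E_z\sum_h|v_h(z)|^2$. Write $v\sqrt\mu$ for the family $v_h(z)\sqrt{\mu_h(C)}$. Telescoping gives
\[
b_h=\sum_{i<t}a_h[G_1,\dots,G_{i-1},D_i,G^z_{i+1},\dots,G^z_{t-1}].
\]
By \eqref{eq:complete} and \eqref{eq:Dsmall}, each summand has norm at most $2\sqrt\delta$. Hence
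\begin{equation}\label{eq:b1}
\|b\|\le2T\sqrt\delta .
\end{equation}

Telescope once more to write $b=\sum_ib^i+\sum_{i<j}b^{ij}$. The amplitude $b^i$ has $D$ in position $i$ and $G$ in all other positions. The amplitude $b^{ij}$ has $D$ in positions $i$ and $j$, $G$ in the other positions before $j$, and $G^z$ after $j$.

The family $b^i$ is defined on histories of any length at least $i$, and again $\|b^i\|\le2\sqrt\delta$. For fixed $h$ and $W$, \eqref{eq:D} shows that $b^i_h$ is a linear combination of the indicators $1[x\in C]$. Lemma~\ref{lem:unc} therefore gives
\[
\|b^i\sqrt\mu\|\le2\sqrt{\delta\eta}
\]
at every such length below $T$. Use this at length $j-1$, together with \eqref{eq:complete} and \eqref{eq:Dsmall}, to get $\|b^{ij}\|\le4\sqrt{\delta\eta}$. As $\mu_h(C)\le1$,
\begin{equation}\label{eq:b2}
\|b\sqrt\mu\|\le\Big(2T+4\binom T2\Big)\sqrt{\delta\eta}=2T^2\sqrt{\delta\eta}.
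\end{equation}

\medskip\noindent\textbf{Combining the bounds}.
Apply the Cauchy--Schwarz inequality to \eqref{eq:dt}, and use $\sum_h|a_h|^2=1$ with \eqref{eq:e1}--\eqref{eq:b2}:
\begin{align*}
|d_t|&\le2\|b\|\max_h\sqrt{\E e_h^2}+2\|b\|\,\|b\sqrt\mu\|+\|b\|^2\max_h|\E e_h|\\
&\le\big(32T+8T^3+32T^2\big)\,\delta\sqrt\eta\ \le\ 72\,T^3\delta\sqrt\eta .
\end{align*}
This proves \eqref{eq:claim}, and with it Lemma~\ref{lem:list}.\qed

\subsection{Unitarity estimation}
\begin{theorem}[Lower bound for bounded error weight]\label{thm:weight}
Let $1\le w\le n$, and let $\epsilon$ be below a sufficiently small absolute constant. Estimating $\fu(\cE)$ to precision $\epsilon$ for all $n$-qubit channels with $\tail_w(\cE)=0$ requires $\Omega(2^{w/2}+\epsilon^{-2})$ calls with incoherent access, and $\Omega(\epsilon^{-2})$ calls with coherent access.
\end{theorem}
\begin{proof}
For arbitrary channels in dimension $d$, with ancillas of any size, the lower bounds $\Omega(\sqrt d+\epsilon^{-2})$ and $\Omega(\epsilon^{-2})$ are proved in~\cite[Section~4]{CWLY}. Given a channel $\mathcal F$ on $w$ qubits, let $\cE=\mathcal F\otimes\mathrm{id}$. Then $\tail_w(\cE)=0$ and $\fu(\cE)=\fu(\mathcal F)$. A call to $\cE$ is a call to $\mathcal F$ with a larger ancilla, so the cited bounds apply with $d=2^w$.
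\end{proof}

\section{Benchmarking local noise with unitarity}\label{sec:bench}
For shallow noise, the weight tail is controlled by the fidelity alone.

\begin{corollary}[Shallow noise]
Fix $D\ge1$ and $\alpha>0$. Let $\cE$ be an unknown circuit of $D$ layers, each made of one- and two-qubit channels on disjoint qubits. Suppose that $\chi_{II}\ge F$ for a known $F>0$. Then $\fu(\cE)$ can be estimated to precision $\epsilon$ with $O(F^{-c}\epsilon^{-2-\alpha})$ incoherent calls. Both $c$ and the implied constant depend only on $D$ and $\alpha$.
\end{corollary}
\begin{proof}
The distribution $(\chi_{PP})_P$ arises by measuring each output qubit of the Jamio{\l}kowski state, together with its reference qubit, in the Bell basis. Outcomes at qubits with pairwise disjoint backward light cones are mutually independent. Each light cone meets fewer than $\Delta=4^D$ others. So the qubits split into at most $\Delta$ classes, with independent errors inside each class.

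Fix a class, with error probabilities $q_i$ and $N$ errors in total. Then $F\le\prod_i(1-q_i)\le e^{-\sum_iq_i}$. Hence $\E z^N\le e^{z\sum_iq_i}\le F^{-z}$ for every $z\ge1$. If $|P|>w$, some class has more than $w/\Delta$ errors. With $z=\zeta^{\Delta/\alpha}$, Markov's inequality gives
\[
\tail_w(\cE)\le\Delta F^{-z}\zeta^{-w/\alpha}.
\]
This is at most $\epsilon/10$ once $\zeta^w\ge(10\Delta F^{-z}/\epsilon)^\alpha$. Apply Theorem~\ref{thm:inco} with the least such $w$.
\end{proof}

At a constant error rate per qubit, by contrast, a whole noisy computation can be imitated by a closed system.

\begin{corollary}[Noisy circuits]
Let $\cE$ consist of $L$ arbitrary $n$-qubit unitaries, each followed by a channel $\cN$ as in Theorem~\ref{thm:lower}. There is a random $n$-qubit unitary against which every algorithm with $T$ incoherent calls to $\cE$ has advantage at most $c_0LT^4\exp(-c_1(pn)^{1/3})$.
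\end{corollary}
\begin{proof}
Replace the noise layers, one at a time, by independent unitaries from Theorem~\ref{thm:lower}. In each step, condition on the unitaries already drawn, and absorb all other layers into the state preparation and the measurement.
\end{proof}

Finally, we prove the upper bounds in the last row of Table~\ref{tab}.

\begin{corollary}[Upper bounds for Problem~\ref{prob}]
Let $1/n\le p\le3/4$. Problem~\ref{prob} can be solved with $\exp(O(pn))$ incoherent calls. If $p\le0.06$ and $n$ is sufficiently large, it can be solved with $O(1)$ coherent calls and no ancilla.
\end{corollary}
\begin{proof}
The channel $\cD_p^{\otimes n}$ has unitarity at most its largest error rate, which is $(1-p)^n\le1/e$. Its mean error weight is $pn$. Run Theorem~\ref{thm:inco} with $w=\lceil10pn\rceil$ and $\epsilon=0.1$. With probability at least $2/3$, the interval lies below $1/e+0.3<1$ for $\cD_p^{\otimes n}$, and it contains $1$ for any unitary.

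For the second claim, take $w=\lfloor0.07n\rfloor$. First test the weight by local randomization, as in~\cite{Eme}. Prepare each qubit in a random Pauli eigenstate, apply the channel, and measure in the same bases. The number of flipped qubits is distributed as $\mathrm{Bin}(|P|,2/3)$, with $P$ drawn from the error rates. It exceeds $0.043n$ with probability $o(1)$ for $\cD_p^{\otimes n}$, and with probability $1-o(1)$ when $|P|>w$. So $O(1)$ calls separate $\cD_p^{\otimes n}$ from all channels with $\tail_w>0.01$. On the remaining channels, which include $\cD_p^{\otimes n}$, Theorem~\ref{thm:co} applies with $\epsilon=0.1$.
\end{proof}

\end{document}
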